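# Which Supports Can Optimal Sparse Commitments Have, and by What Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse commitment in a zero-sum game is a mixed strategy that uses at most $k$ actions. Afiouni, Černý, Ling and Kroer gave a game whose optimal $k$-sparse commitments, for $2\le k\le K$, have pairwise disjoint supports. Their opponent has $\Theta(K^2)$ actions, and the supports are optimal by a margin exponentially small in $K$. We first characterize all sequences of supports that occur when the optimum is unique for every $k$. In particular, any sets $S_1,\dots,S_K$ with $|S_k|=k$ occur, and $K$ opponent actions are necessary and sufficient. We then show that, with payoffs in $[0,1]$ and $m$ opponent actions, the largest margin by which all these sets can be optimal is
$$\Theta\Big(\min\Big\{\frac1K,\ \frac{\sqrt{\ln(2m/K)}}{K^{3/2}}\Big\}\Big).$$
This holds for disjoint sets when $m\ge CK$ and for arbitrary sets when $m\ge K^C$, where $C$ is an absolute constant. For disjoint sets and $m\ge K^{2K}$, the largest margin is exactly $1/(3K-2)$.

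## 1 Introduction

Randomized plans in security and logistics are eventually carried out by people, which is easier when few actions are involved. This motivates $k$-sparse commitments, in which one player mixes over at most $k$ actions and the other best responds. The right budget $k$ is rarely known in advance. One would therefore like to solve for several budgets and reuse actions from one to the next.

Afiouni et al. (2025, Proposition 1) showed that such reuse can fail. They constructed a zero-sum game in which the optimal supports for $k=2,\dots,K$ are pairwise disjoint, with $K(K+1)/2-1$ actions per player. For the sparse player this count is the least possible, but the example leaves three questions. Which other sequences of supports occur? How many actions does the opponent need? Does the phenomenon survive approximation? The last question matters because their optimal values for $k=2$ and $k=3$ differ by only $2^{1-K}$, on a payoff range exceeding $K^2$.

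Other work on sparse strategies mostly treats one budget at a time. Althöfer (1994) and Lipton and Young (1994) proved that near-optimal strategies with logarithmic support exist, and the approximate Carathéodory theorem of Reis and Rothvoss (2022) sharpens their bound. McCarthy et al. (2018) established computational hardness under support constraints. Drabent, Kubíček and Lisý (2025) showed that incremental construction also fails for portfolios of opponent strategies, which are judged by a different objective. Our characterization has two older relatives. Bohnenblust, Karlin and Shapley (1950) built matrix games with a prescribed unconstrained solution, and Cover and Van Campenhout (1977) realized every monotone ordering of feature subsets by Bayes risk. The closest result remains that of Afiouni et al. Our quantitative constructions keep their idea of rewarding larger sets of actions while punishing incomplete ones.

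We answer the first two questions for games with unique optima, and the third in the ranges of $m$ shown below. Here $\Gamma=\sqrt{\min\{K,\ln(2m/K)\}/K}$ and payoffs are scaled to $[0,1]$.

| Supports | Opponent actions $m$ | Margin |
|---|---|---|
| disjoint (Afiouni et al.) | $\Theta(K^2)$ | $2^{-\Omega(K)}$ |
| arbitrary | $m\ge K$, which is necessary | positive |
| disjoint | $m\ge CK$ | $\Theta(\Gamma/K)$, optimal |
| arbitrary | $m\ge K^C$ | $\Theta(\Gamma/K)$, optimal |
| disjoint | $m\ge K^{2K}$ | $1/(3K-2)$, optimal |

As an application, for $m\ge K^C$ and tolerance $\eta\le c\Gamma$, we find the worst-case size of a restricted action set that serves all budgets up to $K$. All proofs are in the Appendix.

## 2 Preliminaries

Player 1 has $n$ actions, Player 2 has $m$ actions, and $A\in\mathbb R^{n\times m}$ is Player 1's payoff matrix. The letters $c$ and $C$ denote positive absolute constants that may differ between statements.

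**Sparse commitments in zero-sum games.** Let $\Delta^n$ be the probability simplex. We write $\Delta^n_k$ for the strategies with at most $k$ nonzero entries, and $\Delta^n_T$ for those supported in a nonempty set $T\subseteq[n]$. Put
$$v(x)=\min_{j\in[m]}x^\top Ae_j,\qquad v_k^*=\max_{x\in\Delta^n_k}v(x),\qquad v_T^*=\max_{x\in\Delta^n_T}v(x).$$
We identify each column of $A$ with the linear function of $x$ that it defines. The indicator vector of $T$ is $\mathbf 1_T$, and $u_T=\mathbf 1_T/|T|$.

**Patterns and margins.** A *pattern* is a sequence $\mathcal S=(S_1,\dots,S_K)$ of subsets of $[n]$ with $K\ge2$ and $|S_k|=k$. It is *disjoint* if its sets are pairwise disjoint. A game realizes $\mathcal S$ with *margin* $\varepsilon\ge0$ if
$$v_T^*\le v^*_{S_k}-\varepsilon\qquad\text{whenever } k\le K,\quad 1\le|T|\le k,\quad T\ne S_k .$$
For $\varepsilon>0$, this means that every $k$-sparse commitment of value greater than $v_k^*-\varepsilon$ has support exactly $S_k$. Let $\mu(\mathcal S,m)$ be the largest margin over all $A\in[0,1]^{n\times m}$.

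**Two known bounds.** The first is the case $p=\infty$ of Reis and Rothvoss (2022, Corollary 5), applied to the rows of $A$.

**Fact 1.** If $A\in[0,1]^{n\times m}$ and $1\le k\le m$, then $v_k^*\ge v_n^*-C\sqrt{\ln(2m/k)/k}$.

The second is a weak form of the $\varepsilon$-net theorem (Haussler and Welzl 1987; Blumer et al. 1989).

**Fact 2.** Let $\nu$ be a finitely supported distribution on $\mathbb R^d$ and let $0<\alpha\le1/2$. Some subset of its support, of size at most $Cd/\alpha^2$, meets every closed halfspace of $\nu$-probability at least $\alpha$.

## 3 Structure of Optimal Supports

One might expect the opponent's limited number of actions to impose some relation between the supports for different budgets. It only limits their size.

**Theorem 1 (characterization).** *Let $S_1,\dots,S_n\subseteq[n]$. The following are equivalent.*

1. *For some $A\in[0,1]^{n\times m}$ and every $k\in[n]$, the optimal $k$-sparse commitment is unique and has support $S_k$.*
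2. *We have $|S_1|=1$ and $|S_n|\le m$, and for every $k\ge2$ either $|S_k|=k$ or $S_k=S_{k-1}$.*

Taking disjoint sets recovers the proposition of Afiouni et al., with $K$ opponent actions in place of $\Theta(K^2)$. Actions may also leave and re-enter the optimal support in any prescribed way, already in $n\times n$ games. Moreover, in these games $v_k^*>v_{k-1}^*$ exactly when $|S_k|=k$. The budgets at which the value improves can therefore be chosen freely.

## 4 Margins and the Limits of Restricted Action Sets

The proof of Theorem 1 uses widely separated scales and gives no useful margin. We now ask for the best one.

**Theorem 2 (optimal margins).** *Let $\mathcal S$ be a pattern of length $K$. Then $\mu(\mathcal S,m)>0$ if and only if $m\ge K$. For such $m$, put $\Gamma=\sqrt{\min\{K,\ln(2m/K)\}/K}$.*

- *(a) Always $\mu(\mathcal S,m)\le C\Gamma/K$.*
- *(b) If $\mathcal S$ is disjoint and $m\ge CK$, then $\mu(\mathcal S,m)\ge c\Gamma/K$.*
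- *(c) If $m\ge K^C$, then $\mu(\mathcal S,m)\ge c\Gamma/K$ for every $\mathcal S$.*
- *(d) If $m\ge K^{2K}$, then $\mu(\mathcal S,m)\ge1/(3K-2)$, with equality whenever $S_{K-1}\not\subseteq S_K$.*

Thus $O(K)$ opponent actions keep the supports disjoint for every solver whose optimality gap is below $cK^{-3/2}$. With $\Theta(K^2)$ opponent actions, as in the original example, the optimal margin for disjoint patterns is $\Theta(\sqrt{\ln K}/K^{3/2})$ for large $K$.

Part (c) follows from a stronger statement, in which the loss grows with the distance $\rho(T)=\min_{j\le K}|S_j\triangle T|$ from the pattern.

**Proposition 3 (stability).** *Let $\mathcal S$ be a pattern whose union is $[n]$, and let $m\ge K^C$. There is a game $A\in[0,1]^{n\times m}$ such that, whenever $1\le|T|\le k\le K$,*
$$v_T^*\le v^*_{S_k}-\frac{c\Gamma}{K}\big(k-|T|+\rho(T)\big).$$

This limits oracle-based methods, which optimize over a restricted set of actions. Afiouni et al. observed that such a set may need quadratic size to contain all the exact optima. Call $W\subseteq[n]$ an *$\eta$-pool* if, for every $k\le K$, it contains the support of a $k$-sparse commitment of value at least $v_k^*-\eta$.

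**Corollary 4 (pool size).** *Let $K\ge2$, $m\ge K^C$ and $0<\eta\le c\Gamma$. Over games with $m$ columns, any number of rows and payoffs in $[0,1]$, the worst-case size of a smallest $\eta$-pool is $\Theta\big(K\min\{K,\Gamma/\eta\}\big)$.*

## 5 Conclusion

Unique optimal sparse commitments can have any sequence of supports allowed by the elementary restrictions in Theorem 1. In the ranges covered by Theorem 2, they can also attain the largest possible order of margin. Two ranges remain open: $K\le m<CK$ for disjoint patterns, and $K\le m<K^C$ for overlapping ones. There we prove only positivity and the upper bounds. The exponent $C$ given by our proof is large, and we have not tried to optimize it.

## Appendix

Duplicating a column changes no value, so it is always enough to construct a game with at most $m$ columns.

### Proof of Theorem 1

**Necessity.** Clearly $|S_1|=1$. If $|S_k|<k$, the optimal $k$-sparse commitment is also optimal for $k-1$, so $S_k=S_{k-1}$.

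Now let $x$ have support $S$ with $|S|>m$. The $m+1$ equations $\sum_i\xi_i=0$ and $A^\top\xi=\lambda\mathbf 1$ have a nonzero solution $(\xi,\lambda)\in\mathbb R^S\times\mathbb R$. Necessarily $\xi\ne0$, and we may assume $\lambda\ge0$. Moving $x$ along $\xi$ until a coordinate vanishes shrinks the support without lowering the value. Hence $|S_n|\le m$.

**Sufficiency.** Put $K=|S_n|$. We will construct $K-1$ linear constraints and a lexicographic objective, and turn them into $K$ columns.

For each $k$ with $|S_k|=k$, choose positive weights $\theta_{k,i}$ for $i\in S_k$, with all the weights algebraically independent over $\mathbb Q$. Let $p^k$ be the probability vector on $S_k$ proportional to these weights. For every other $k$, put $p^k=p^{k-1}$.

Call $t\in[K-1]$ a *jump* if $|S_{t+1}|=t+1$. The distinct vectors among the $p^k$ are $p^K$ and the $p^t$ for jumps $t$. We call them *basic*. Their supports have different sizes.

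The first lemma uses the classical link between matchings and generic determinants (Edmonds 1967).

**Lemma 5.** *Let $x$ be a combination, with nonzero coefficients, of $d\ge1$ distinct basic vectors whose supports have union $U$. Then $|\operatorname{supp}x|\ge|U|-d+1$.*

*Proof.* For $Z\subseteq U$, let $N(Z)$ consist of those of the $d$ vectors whose support meets $Z$. Suppose $x$ vanishes on at least $d$ elements of $U$. Among these elements, choose an inclusion-minimal nonempty set $Z$ with $|N(Z)|\le|Z|$.

Every singleton has a neighbor, and every nonempty proper subset $Z'\subset Z$ has $|N(Z')|>|Z'|$. Hence $|N(Z)|=|Z|$ and Hall's condition holds. The square matrix of weights indexed by $N(Z)\times Z$ thus has a nonzero term in its determinant, and is nonsingular by algebraic independence. Since $x$ vanishes on $Z$, the coefficients of the vectors in $N(Z)$ are zero, a contradiction. ∎

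Among $d$ basic vectors with supports of size at least $s$, one has support size at least $s+d-1$. Their combination in Lemma 5 therefore has at least $s$ nonzero entries. In particular, the basic vectors are linearly independent.

Put $V_t=\operatorname{span}\{p^j:j\ge t\}$ and $V=V_1$. If $t$ is not a jump, then $V_t=V_{t+1}$. If $t$ is a jump, then $V_t=\mathbb Rp^t\oplus V_{t+1}$ and
$$\text{every nonzero vector of }V_{t+1}\text{ has at least }t+1\text{ nonzero entries.}\tag{1}$$

**Lemma 6.** *There are linear functions $h_1,\dots,h_{K-1}$ on $\mathbb R^n$ with the following properties.*

- *(i) If $t$ is a jump, then $h_t(p^t)=1$ and $h_t$ vanishes on the other basic vectors. Otherwise $h_t$ vanishes on $V$.*
- *(ii) For $0\le t\le K-1$ and $|T|=t+1$, the space $L_t(T)=\{x\in\mathbb R^T:h_1(x)=\dots=h_t(x)=0\}$ is a line.*
- *(iii) For $1\le t\le K-1$, if $x\in\Delta^n_t\setminus V$ and $h_1(x)=\dots=h_{t-1}(x)=0$, then $|h_t(x)|>1$.*

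*Proof.* Property (i) prescribes each $h_t$ on $V$, and it implies
$$V\cap\ker h_1\cap\dots\cap\ker h_{t-1}=V_t.$$
We choose the extensions to $\mathbb R^n$ inductively. Property (ii) is trivial for $t=0$. Suppose $h_1,\dots,h_{t-1}$ have been chosen.

By (ii) for $t-1$, only finitely many points satisfy the hypothesis of (iii). Also, for $|T|=t+1$, the space $L_{t-1}(T)$ is a plane: it has dimension at least two, and setting one coordinate to zero leaves a line. To obtain (ii) for $t$, we need $h_t$ not to vanish identically on any of these planes.

From each plane not contained in $V$, pick a vector outside $V$. Add to these the finitely many points from (iii). Some linear function vanishes on $V$ and is nonzero on all the chosen vectors. Adding a large multiple of it to any extension of $h_t$ gives $|h_t|>1$ on all of them.

It remains to consider a plane contained in $V$, and hence in $V_t$. Let $s\ge t$ be the first jump, which exists because $K-1$ is a jump. Since $V_t=\mathbb Rp^s\oplus V_{s+1}$, the plane contains a nonzero vector of $V_{s+1}$. By (1), $t+1\ge s+1$, so $s=t$. The plane also contains a nonzero vector with at most $t$ nonzero entries. By (1), that vector lies in $V_t\setminus V_{t+1}$, where $h_t$ is nonzero. ∎

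Let $\Pi=\{x\in\Delta^n:h_t(x)\ge0\text{ for all }t\}$, which contains every $p^k$. Let $q\le K$ be the least index such that $S_j\subseteq S_K$ for all $j\ge q$. Define
$$f(x)=\sum_{i\notin S_K}x_i+\sum_{t\text{ not a jump}}h_t(x),$$
$$\Phi=\Big(h_1,\dots,h_{q-1},\ f,\ \sum_{t=q}^{K-1}h_t,\ h_q,\dots,h_{K-1}\Big).$$
Every component of $\Phi$ is nonnegative on $\Pi$.

**Lemma 7.** *For each $k\in[n]$, the unique lexicographic minimizer of $\Phi$ on $\Pi\cap\Delta^n_k$ is $p^k$.*

*Proof.* It suffices to treat jumps $k$ and $k=n$, since any other $k$ has the same vector $p^k$ as the next such index. Let $x\in\Pi\cap\Delta^n_k$ satisfy $\Phi(x)\le_{\rm lex}\Phi(p^k)$.

*Case $k<q$.* Here $k$ is a jump, $h_1(x)=\dots=h_{k-1}(x)=0$, and $0\le h_k(x)\le1$. By (iii), $x\in V$. Hence $x\in V_k$, and
$$x=\sum_{\text{jumps }s\ge k}h_s(x)\,p^s+\gamma p^K$$
for some $\gamma$. At most $K-k+1$ basic vectors occur here. If $\gamma\ne0$, Lemma 5 gives
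$$k\ge|\operatorname{supp}x|\ge K-(K-k+1)+1=k.$$
Equality forces all of $p^k,\dots,p^K$ to occur, with supports inside $S_K$. This contradicts $k<q$.

So $\gamma=0$, and all the coefficients are nonnegative. Each $p^s$ with $s>k$ has more than $k$ nonzero entries, so its coefficient is zero. Thus $x=p^k$.

*Case $k\ge q$.* The functions $h_1,\dots,h_{q-1},f$ vanish at $p^k$, and hence at $x$. Therefore $x-\sum_{\text{jumps }s\ge q}h_s(x)p^s$ lies in $L_{K-1}(S_K)=\mathbb Rp^K$. Summing coordinates gives
$$x=\sum_{\text{jumps }s\ge q}h_s(x)\,p^s+\Big(1-\sum_{t\ge q}h_t(x)\Big)p^K .$$
If $k=n$, the next component of $\Phi$ gives $\sum_{t\ge q}h_t(x)=0$, so $x=p^K$.

If $k$ is a jump, that component gives $\sum_{t\ge q}h_t(x)\le1$, so the display is a convex combination. Sparsity excludes $p^K$ and all $p^s$ with $s>k$. Hence $\sum_{t\ge q}h_t(x)=1$, as at $p^k$. The remaining components now give $h_q(x)=\dots=h_{k-1}(x)=0$, so $x=p^k$. ∎

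We finish with the standard exact-penalty argument. Put $\ell=-\sum_s\delta^s\Phi_s$ and take the $K$ columns
$$\ell,\quad \ell+Mh_1,\quad\dots,\quad\ell+Mh_{K-1}.$$
Then $v=\ell-M\psi$, where $\psi=\max\{0,-h_1,\dots,-h_{K-1}\}$.

Cut every face of $\Delta^n$ into finitely many polytopes on which $\psi$ is linear. Let $Y$ be the set of all their vertices, which does not depend on $\delta$ or $M$. By Lemma 7, a small enough $\delta>0$ gives $\ell(y)<\ell(p^k)$ for all $k$ and all $y\in Y\cap\Pi\cap\Delta^n_k$ other than $p^k$. A large enough $M$ then gives $v(y)<v(p^k)$ for all $k$ and all $y\in Y\setminus\Pi$.

Every $x\in\Delta^n_k$ lies in a polytope that has vertices in $Y\cap\Delta^n_k$ and on which $v$ is linear. Hence $v(x)<v(p^k)$ unless $x=p^k$. A positive affine transformation puts the payoffs in $[0,1]$. ∎

### Proof of Theorem 2

If $m\ge K$, apply Theorem 1 with $S_k=S_K$ for $k>K$. Uniqueness and the finiteness of the set of supports give a positive margin. If $m<K$, the necessity argument gives a proper subset $T\subset S_K$ with $v_T^*=v^*_{S_K}$, so no positive margin is possible.

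For the lower bounds we may assume $[n]=\bigcup_kS_k$, and hence $n\le K^2$. Indeed, adding all-zero rows to a game with payoffs in $[0,1]$ preserves the margin.

**Part (a).** Suppose the margin is $\varepsilon>0$. Then $v_1^*\ge\varepsilon$ and $v_k^*\ge v_{k-1}^*+\varepsilon$ for $2\le k\le K$. Thus
$$K\varepsilon\le v_K^*\le1.\tag{2}$$
With $k=\lfloor K/2\rfloor\ge K/3$, Fact 1 also gives
$$K\varepsilon/2\le v_K^*-v_k^*\le C\sqrt{3\ln(6m/K)/K}\le3C\sqrt{\ln(2m/K)/K}.$$
Together these inequalities prove (a).

**Part (b).** Fix an integer $1\le r\le K$ and put $\tau=\sqrt{r/K}$. We need a known type of estimate for random sign vectors (Giannopoulos and Hartzoulaki 2002; Litvak et al. 2005), and include a short proof.

**Lemma 8.** *There is a set $\Sigma\subseteq\{\pm1\}^K$ of size at most $CK\cdot121^r$ such that $\max_{\sigma\in\Sigma}\langle\sigma,w\rangle\ge\tau\|w\|_1/3$ for all $w\in\mathbb R^K$.*

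*Proof.* Split $[K]$ into $r$ groups of size at most $2K/r$, and let $\sigma$ be uniformly random. For a group $G$, the sum $X=\sum_{i\in G}\sigma_iw_i$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality and symmetry give $X\ge\|w_G\|_2/2$ with probability at least $3/32>1/11$.

With probability at least $11^{-r}$ this holds for all groups. In that event,
$$\langle\sigma,w\rangle\ge\tfrac12\sqrt{r/(2K)}\,\|w\|_1\ge\tau\|w\|_1/3.$$
Now apply Fact 2. ∎

Write $S_j=\{(j,1),\dots,(j,j)\}$. Our columns will test that all the second indices are present and that all the first indices agree.

Let $B=\lceil1/\tau\rceil+1$. Then $B-1\le2/\tau$ and $B^{r+2}\ge2^r\tau^{-2}\ge K$. For $1\le s\le r+2$, let $\phi_s(j)\in[0,1]$ be the $s$-th base-$B$ digit of $j-1$, divided by $B-1$. Any two distinct indices in $[K]$ differ by at least $\tau/2$ under some $\phi_s$. Put $\phi_0\equiv1$ and $\varepsilon=\tau/(12K)$, and define the linear functions
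$$y_j=\sum_{i\le j}x_{j,i},\qquad \ell=\varepsilon\sum_jj\,y_j,\qquad w_i^s=\sum_{j\ge i}\phi_s(j)\Big(x_{j,i}-\frac{y_j}{j}\Big).$$
The columns are

- $\ell-\langle\sigma,w^0\rangle$, for $\sigma\in\Sigma$;
- $\ell+w_i^s$ and $\ell-w_i^s$, for $i\in[K]$ and $0\le s\le r+2$.

Their entries lie in $[-2,3]$, and there are at most $KC_1^r$ of them for an absolute constant $C_1\ge2$. Every $w_i^s$ vanishes at $u_{S_k}$, so $v(u_{S_k})=k\varepsilon$.

Let $x\in\Delta^n_k$ have support different from $S_k$. We claim that $v(x)\le(k-1)\varepsilon$. We have $v(x)\le\ell(x)-\max\{P_1,P_2\}$, where
$$P_1=\tau\|w^0\|_1/3,\qquad P_2=\max_{s,i}|w_i^s|.$$
Let $I$ be the set of second indices in the support of $x$, so $|I|\le k$. For $i\notin I$ we have $w_i^0=-\sum_{j\ge i}y_j/j$. Therefore
$$P_1\ge\frac\tau3\sum_jy_j\frac{|[j]\setminus I|}{j}\ge4\varepsilon\sum_jy_j\,|[j]\setminus I|.\tag{3}$$

If $I\ne[k]$, then $|[j]\setminus I|\ge\max\{1,j-k\}$ for all $j\ge k$. Thus $j-4|[j]\setminus I|\le k-1$ for every $j$, and (3) proves the claim.

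Suppose $I=[k]$. Each $i\in[k]$ then occurs in exactly one support element $(j(i),i)$, and $j(i)\ne k$ for some $i$. Choose $s$ and $i\in[k]$ to maximize $\delta=|\phi_s(j(i))-\phi_s(k)|$. Then $\tau/2\le\delta\le1$, and every $j$ with $y_j>0$ satisfies $|\phi_s(j)-\phi_s(k)|\le\delta$. Consequently,
$$2P_2\ge|w_i^s-\phi_s(k)w_i^0|\ge\delta\Big(x_{j(i),i}-\sum_{j\ge i,\ j\ne k}\frac{y_j}{j}\Big)=\delta\Big(w_i^0+\frac{y_k}{k}\Big)\ge\frac{\delta y_k}{k}-P_2 .$$
Hence $P_2\ge\tau y_k/(6K)=2\varepsilon y_k$. Combining this with (3) gives
$$v(x)\le\ell(x)-\frac{P_1+P_2}{2}\le\varepsilon\Big(k-\sum_jy_j|j-k|-y_k\Big)\le(k-1)\varepsilon,$$
which proves the claim.

After rescaling to $[0,1]$, the margin is at least $\tau/(60K)$. For $m\ge C_1K$, take $r=\min\{K,\lfloor\ln(m/K)/\ln C_1\rfloor\}$. Then there are at most $m$ columns, and $\tau\ge c\Gamma$.

**Part (c).** If $|T|\le k$ and $T\ne S_k$, then $k-|T|+\rho(T)\ge1$. So (c) follows from Proposition 3, which is proved below.

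**Part (d).** Let $\varepsilon=1/(3K-2)$. For each $T$ with $1\le t=|T|\le K$, take one column. It pays $1$ outside $T$. On $T$ it pays $t\varepsilon$ if $T=S_t$, and $(t-1)\varepsilon$ otherwise. There are at most $n^K\le K^{2K}$ columns, and they give $v_T^*\le(k-1)\varepsilon$ whenever $|T|\le k$ and $T\ne S_k$.

It remains to show that $v(u_{S_j})\ge j\varepsilon$. The function $F(j)=j(1-j\varepsilon)$ increases on $[0,K]$. If the column of $T$ pays $a$ on $T$, we need $(1-a)|S_j\cap T|\le F(j)$.

- If $j<t$, this follows from $a\ge j\varepsilon$.
- If $j=t$, the left side equals $F(t)$ when $T=S_t$, and is at most $F(t-1)$ otherwise.
- If $j>t$, the left side is at most $t(1-(t-1)\varepsilon)=F(t+1)-1+(3t+1)\varepsilon$. This is at most $F(j)$, because $t\le K-1$.

Conversely, suppose $S_{K-1}\not\subseteq S_K$ and some game has margin $\varepsilon>0$. Remove the least likely action from an optimal strategy on $S_K$, and renormalize. As all $1-A_{ij}$ are nonnegative, the resulting $x$ satisfies
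$$1-v(x)\le\frac{K}{K-1}(1-v_K^*).$$
Its support has size at most $K-1$ and differs from $S_{K-1}$. Hence $v(x)\le v_{K-1}^*-\varepsilon\le v_K^*-2\varepsilon$. With (2), we obtain $2(K-1)\varepsilon\le1-v_K^*\le1-K\varepsilon$, that is, $\varepsilon\le1/(3K-2)$. ∎

### Proof of Proposition 3

A multiple of $\mathbf 1_{T^c}$ punishes the support $T$, but there are too many sets $T$ to give each its own column. We instead use random columns centered at the nearest set of the pattern, and sample them with Fact 2.

Fix a real number $1\le r\le K$. Write $u_j=u_{S_j}$, and put
$$\tau=\sqrt{r/K},\qquad R=2500\big(r+\ln(e^2K)\big),\qquad\omega(j)=\sqrt{\ln(e^2j)/j},$$
$$a_j=\tau j/K-\omega(j),\qquad b_k=2(\omega(k)+\tau).$$
On $[1,\infty)$, the function $j\omega(j)$ increases and $j^{1/4}\omega(j)$ decreases. Also, for $j,k\in[K]$,
$$|a_j|\le2,\qquad b_k\le5,\qquad b_k\sqrt{k/R}\le3/50.\tag{4}$$

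To each $y\in\mathbb R^n$ associate the column
$$z(y)=y+\max_j\big(a_j-\langle y,u_j\rangle\big)\mathbf 1 .$$
It satisfies $\langle z(y),u_j\rangle\ge a_j$ for all $j$. Any game made of such columns therefore has $v^*_{S_j}\ge a_j$. Moreover,
$$\langle z(y),x\rangle=\max_j\big(a_j-\langle y,u_j-x\rangle\big)\qquad\text{for }x\in\Delta^n.\tag{5}$$

Fix $T$ with $1\le k=|T|\le K$, and fix $x\in\Delta^n_T$. Write $\rho=\rho(T)$ and $D_j=|S_j\triangle T|$. Our goal is to include a column $z$ with
$$\langle z,x\rangle\le a_k-\frac{\tau\rho}{2K}.\tag{6}$$

**The column without noise.** For $y=b_k\mathbf 1_{T^c}$, the $j$-th term of (5) equals $a_k-s_j$, where
$$s_j=a_k-a_j+b_k|S_j\setminus T|/j.$$

**Lemma 9.** *If $j\le k$, then $s_j\ge\tau D_j/K+\omega(j)D_j/(4k)$. If $j>k$, then $s_j\ge b_kD_j/(2j)$.*

*Proof.* Let $d=|S_j\setminus T|$, so that $D_j=k-j+2d$.

For $j\le k$, the two monotonicity properties give
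$$\omega(j)-\omega(k)\ge\omega(j)\big(1-(j/k)^{1/4}\big)\ge\omega(j)\frac{k-j}{4k},\qquad\frac{\omega(k)}j\ge\frac{\omega(j)}k.$$
Hence $s_j\ge\tau(k-j+2d)/K+\omega(j)(k-j+8d)/(4k)$.

For $j>k$, we have $\omega(k)-\omega(j)\le\omega(k)(j-k)/j$. So $a_k-a_j\ge-b_k(j-k)/(2j)$, and the claim follows. ∎

In particular, the $K$ columns $z(b_k\mathbf 1_{S_k^c})$ give (6) whenever $\rho=0$. We include all of them.

**The random column.** Now suppose $\rho\ge1$. Comparison with $S_1$ shows that $\rho\le k+1\le2k$. Let $S$ be a set of the pattern with $|S\triangle T|=\rho$, and put
$$N=\lceil R/\rho\rceil,\qquad\beta=\tfrac12\min\{1,\sqrt{R/\rho}\}.$$
These satisfy $R/4\le\beta^2N\rho\le R/2$. Let each coordinate of $g\in\mathbb R^n$ be the average of $N$ signs, with all $nN$ signs independent, and set
$$y=b_k\big(\mathbf 1_{S^c}+g/\beta\big).$$
By (4), $\|y\|_\infty\le4b_k\max\{1,\sqrt{2k/R}\}\le20$. Thus the entries of $z(y)$ lie in $[-42,42]$.

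We compare two laws for the signs. Under $P$ they are unbiased. Under $Q$, those in coordinate $i$ have mean $\beta(\mathbf 1_S-\mathbf 1_T)_i$, so that $\mathbb E_Qy=b_k\mathbf 1_{T^c}$. Put $\xi=y-\mathbb E_Qy$.

**Lemma 10.** *The column $z(y)$ satisfies (6) with $Q$-probability at least $1/24$.*

*Proof.* Direct calculation gives $\|u_j-u_T\|_2^2=D_j/(jk)$, and we have $1/(\beta\sqrt N)\le2\sqrt{\rho/R}$. Put
$$E_j=4b_k\sqrt{\frac{\ln(e^2j)\,\rho D_j}{Rjk}}.$$
Hoeffding's inequality yields
$$Q\big[\langle\xi,u_j-u_T\rangle<-E_j\big]\le e^{-2\ln(e^2j)}=e^{-4}j^{-2}.$$
These probabilities sum to less than $1/24$.

Next consider $X=\langle\xi,u_T-x\rangle$. For a centered sign with bias $\beta'$, where $|\beta'|\le1/2$, the ratio of the fourth moment to the squared variance is $(1+3\beta'^2)/(1-\beta'^2)\le3$. By independence, $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then gives $(\mathbb E|X|)^2\ge\mathbb EX^2/3$. Since $\mathbb EX_+=\mathbb E|X|/2$, Cauchy–Schwarz gives $Q[X\ge0]\ge1/12$. This is also true if $X\equiv0$.

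So with probability at least $1/24$, we have $X\ge0$ and $\langle\xi,u_j-u_T\rangle\ge-E_j$ for all $j$. In that event, (5) gives
$$\langle z(y),x\rangle\le a_k-\min_j(s_j-E_j).$$

For $j\le k$, the inequality $\rho\le D_j$ and (4) give
$$E_j\le4b_k\sqrt{k/R}\;\frac{\omega(j)D_j}{k}\le\frac{\omega(j)D_j}{4k}.$$
For $j>k$, we have $\rho/k\le4D_j/j$. Indeed, use $\rho\le D_j$ if $j\le2k$, and use $\rho\le2k$ and $D_j>j/2$ otherwise. Thus
$$E_j\le8\sqrt{\ln(e^2j)/R}\;\frac{b_kD_j}{j}\le\frac{b_kD_j}{4j}.$$
In both cases Lemma 9 gives $s_j-E_j\ge\tau D_j/(2K)\ge\tau\rho/(2K)$. ∎

**Selecting the columns.** Exactly $N\rho$ signs are biased under $Q$, so
$$\mathbb E_P\big[(dQ/dP)^2\big]=(1+\beta^2)^{N\rho}\le e^{R/2}.$$
By Cauchy–Schwarz and Lemma 10, (6) holds with $P$-probability at least $e^{-R/2}/576$.

The law of $z(y)$ under $P$ depends only on the triple $(k,\rho,S)$. There are at most $2K^3$ triples with $1\le\rho\le2k$. Let $\nu$ be the uniform mixture of their laws. For every $T$ with $\rho(T)\ge1$ and every $x\in\Delta^n_T$, the halfspace (6) has $\nu$-probability at least $e^{-R/2}/(1152K^3)$.

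Apply Fact 2 in dimension $n\le K^2$, and add the $K$ columns for $\rho=0$. This gives a game with at most $K^{C_2}e^{C_2r}$ columns, for an absolute constant $C_2$, in which
$$v_T^*\le a_{|T|}-\frac{\tau\rho(T)}{2K}\qquad\text{whenever }1\le|T|\le K.$$
For $|T|\le k\le K$, we also have $v^*_{S_k}\ge a_k\ge a_{|T|}+\tau(k-|T|)/K$. Rescaling $[-42,42]$ to $[0,1]$ gives the required inequality with coefficient $\tau/(168K)$.

Finally, for $m\ge K^{4C_2}$, take $r=\min\{K,\ln m/(2C_2)\}$. Then $r\ge1$, there are at most $m$ columns, and $\tau\ge c\Gamma$. ∎

### Proof of Corollary 4

**Upper bound.** The union of optimal supports for all $k\le K$ has size at most $K^2$. For the other bound, let $k_t$ be the least $k$ with $v_k^*\ge v_K^*-t\eta$, for $1\le t\le\lceil1/\eta\rceil$. Let $W$ be the union of one optimal support for each $k_t$.

Given $k\le K$, take the least $t\ge1$ with $v_k^*\ge v_K^*-t\eta$. Then $k_t\le k$ and $v^*_{k_t}\ge v_k^*-\eta$. So $W$ is an $\eta$-pool.

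Fact 1 gives $k_t\le\min\{K,1+H/t^2\}$, with $H=C^2\ln(2m)/\eta^2$. Since $\sum_{t\ge1}\min\{K,H/t^2\}\le2\sqrt{KH}$, we obtain
$$|W|\le\min\big\{K\lceil1/\eta\rceil,\ \lceil1/\eta\rceil+2\sqrt{KH}\big\}=O(K\Gamma/\eta).$$
The last step uses $\ln(2m)=O(\ln(2m/K))$, which holds for $m\ge K^2$.

**Lower bound.** Apply Proposition 3 to a disjoint pattern, and let $c_1$ be its constant. Put $d=\eta K/(c_1\Gamma)$. Then $d\le K/8$, provided $\eta\le c_1\Gamma/8$.

Let $W$ be an $\eta$-pool. For each integer $k\in[K/2,K]$, it contains a set $T$ with $|T|\le k$ and $k-|T|+\rho(T)\le d$. A set $S_j$ nearest to $T$ satisfies
$$|j-k|\le d,\qquad|S_j\cap W|\ge|T|-\rho(T)\ge k-d\ge3K/8.$$
There are at least $K/2$ such values of $k$, and each $j$ serves at most $2d+1$ of them. Since the sets $S_j$ are disjoint,
$$|W|\ge\frac{3K^2}{16(2d+1)}=\Omega\big(K\min\{K,\Gamma/\eta\}\big).\qquad∎$$
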